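# How Many Packets Does Secure Partial Repair Need? Three Regimes for Linear Exact Repair of Unequal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $(n,k)$-MDS-coded caching network whose nodes lose parts of their $t$ stored packets and recover them through one overheard broadcast repair. Earlier work found the secrecy caching capacity and left $t$ as a free design parameter. We ask how large $t$ must be for a linear code with exact linear repair to attain that capacity. We fix the number $m=n-k\ge2$ of parities and the rational fractions lost by the sick nodes, allow any locations and any finite field, and let $k$ grow. There are three regimes. If no node suffers more than $1/m$ of the total loss, a bounded $t$ suffices. Otherwise, if fewer than $m$ nodes are sick or some node loses everything, the least $t$ is $2^{\Theta(k)}$. In all remaining cases it lies between $\Omega(\sqrt k)$ and $k^{O(\log\log k)}$. An additional sick node can therefore reduce the required number of packets from exponential to quasi-polynomial. The codes are shown to exist over large fields and are not explicit.

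## I. Introduction

A wireless caching network protects a file by spreading an MDS codeword over its nodes. A node that loses some of its packets is called *sick*. In *partial repair*, the nodes broadcast combinations of their surviving packets until the sick nodes have recovered [1]. Gerami, Xiao, Salimi and Skoglund [2] added an eavesdropper who hears these broadcasts. They showed that a network holding $M=kt$ packets can keep $M-\Gamma_{\min}$ of them secret, where $\Gamma_{\min}$ is the minimum number of transmissions. They gave an exact-repair code for a case in which every node loses one packet, and left unequal losses open.

In [2], the number $t$ of packets per node is a design parameter. For the complete failure of one node, optimal linear exact repair forces $t$ to be exponential in $k$ when $n-k$ is fixed [3]. The code in [2] needs only $t=k$. This leads to our question: *which partial losses force a large $t$?*

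The answer is not monotone in the damage. Take two parities, and suppose that the sick nodes can be anywhere.

- If one node loses half of its packets, the capacity requires $t=2^{\Omega(k)}$.
- If, in addition, a second node loses one percent of its packets, some $t=k^{O(\log\log k)}$ suffices.
- If two nodes each lose half of their packets, $t=2$ suffices.

In each case the code meets the capacity for that pattern with equality.

### A. Our Contributions

For fixed $m=n-k\ge 2$ and linear schemes, we place every fixed rational loss profile in one of three regimes (Theorem 5).

The main step is a construction (Theorem 4). For fixed $\varepsilon>0$, one code with $t=n^{O(\log\log n)}$ attains the capacity for all recoverable patterns that meet three conditions:

- the total loss is divisible by $m$;
- every node keeps at least $\varepsilon t$ packets;
- at least $\varepsilon t$ packets are lost outside the $m-1$ worst-hit nodes.

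For unbalanced profiles, $t$ becomes exponential if either of the last two margins is zero (Theorem 2). We also show that the middle regime has no polynomial bound whose exponent is independent of the profile (Theorem 3).

### B. Related Works

The cut-set bound for repair is due to Dimakis et al. [4]. Functional broadcast repair of partial failures was studied in [1], [5]. Optimal exact repair of several complete failures was achieved in [6], and repair inside one rack in [7]. Both constructions use exponentially many packets for fixed $m$. The $\varepsilon$-MSR codes of [8] use few packets by exceeding the cut-set bound, so they give up part of the secrecy capacity.

Our lower bounds build on three earlier ideas: the reduction to invariant subspaces of Tamo, Wang and Bruck [9], the independence argument of Goparaju, Tamo and Calderbank [10], and the spaces of subspace-preserving maps of Alrabiah and Guruswami [3]. For a single complete failure, the exponential regime is the theorem of [3].

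Our main construction adapts the Ruzsa–Szemerédi graphs of Fischer et al. [11], whose edges are shifts along nearly orthogonal vectors. See [12], [13] for refinements. We are not aware of an earlier use of these graphs for MDS repair. They are only approximately regular, and we must turn them into codes that meet the cut-set bound exactly.

### C. Organization

Section II formulates the problem. Section III proves the lower bounds. Section IV constructs the codes and deduces the classification. Section V concludes.

## II. Problem Formulation

Throughout, $n=k+m$, $k\ge m\ge2$ and $\mathbb F=GF(q)$. A uniform vector $z\in\mathbb F^M$, $M=kt$, is encoded linearly into $n$ nodes of $t$ packets each. Any $k$ nodes determine $z$.

An *erasure pattern* is a nonempty set of lost positions, $e_i$ of them in node $i$. Put
$$E=\sum_i e_i,\qquad \lambda=E/m .$$
We assume $E\le mt$, since otherwise fewer than $M$ packets survive. Node $i$ is *heavy* if $e_i>\lambda$, and *light* otherwise. There are at most $m-1$ heavy nodes. A pattern without heavy nodes is *balanced*.

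The pattern is known to all nodes. Node $i$ broadcasts $r_i$ linear combinations of its surviving packets. Each sick node must then recover its lost packets exactly.

**Theorem 1 (restated from [1], [2]).** *For functional repair, the minimum number $\Gamma_{\min}$ of transmissions is the minimum of $\sum_i r_i$ subject to $r_i\ge0$ and*
$$\sum_{i\in B}(r_i+e_i)\ge E\quad\text{for every set $B$ of $m$ nodes}.\tag{1}$$
*The strong secrecy caching capacity is $M-\Gamma_{\min}$.*

We take the $r_i$ in this linear program to be real. We evaluate it below, because the closed form in [2, Corollary 1] does not cover all unequal losses.

A code *repairs a pattern optimally* if it repairs it exactly with $\Gamma_{\min}$ transmissions. It *attains the capacity* for the pattern if, for an invertible precoder $T$, the first $M-\Gamma_{\min}$ entries of $Tz$ are independent of the broadcasts of some exact repair. These entries form the secret, and the others are keys.

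Let $\mathcal V\subset(\mathbb F^t)^n$ be the dual code, and let $\pi_i$ be its projection on node $i$. The MDS property says that $\dim\mathcal V=mt$ and that any $m$ components determine a word of $\mathcal V$.

**Lemma 1.** *We have $\Gamma_{\min}=\sum_i\max(\lambda-e_i,0)$. A pattern is repaired optimally if and only if some subspace $W\subset\mathcal V$ projects bijectively onto the $E$ lost positions and satisfies*
$$\dim\pi_iW\le\max(\lambda,e_i)\quad\text{for all }i.\tag{2}$$

*Proof.* The values $r_i=\max(\lambda-e_i,0)$ satisfy (1). There are more than $m$ light nodes. Averaging (1) over the $m$-sets of light nodes gives
$$\sum_{i\text{ light}}r_i\ge\sum_{i\text{ light}}(\lambda-e_i).$$
At an optimum, the heavy nodes are therefore silent and all these constraints are tight. This forces $r_i+e_i=\lambda$ for every light node, so the optimum is unique.

Consider an exact repair. The equation that recovers a lost packet of node $j$ is a dual word. It equals $1$ at that position and $0$ at all other lost positions. At each node $i\ne j$, it lies in the span of the broadcast coefficient vectors of node $i$.

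These $E$ words span a space $W$ that projects bijectively onto the lost positions, and $\dim\pi_iW\le r_i+e_i$. Since $W$ embeds in any $m$ components, (1) holds. An optimal repair therefore gives (2).

Conversely, let $W$ be given. The vectors of $\pi_iW$ that vanish on the lost positions form a space of dimension $\dim\pi_iW-e_i\le\max(\lambda-e_i,0)$. Node $i$ broadcasts the inner products of its content with a basis of this space. A lost packet is then recovered from the word of $W$ that is $1$ at its position and $0$ at all other lost positions. ∎

**Lemma 2.** *A code that attains the capacity for a pattern repairs it optimally. Conversely, if*
$$q>4nt\,2^{nt},\tag{3}$$
*then a single precoder attains the capacity for all patterns that the code repairs optimally.*

*Proof.* If the broadcasts are independent of $M-\Gamma_{\min}$ independent linear forms in $z$, their rank is at most $\Gamma_{\min}$. Deleting linearly dependent broadcasts leaves an optimal repair.

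Conversely, we need the first $M-\Gamma_{\min}$ rows of $T$ to be linearly independent of the broadcast forms. For each pattern, this is the nonvanishing of a nonzero polynomial of degree at most $M$ in the entries of $T$. There are fewer than $2^{nt}$ patterns. The product of these polynomials and $\det T$ has degree less than $q$, so it is nonzero at some point. ∎

**Definition 1.** A *profile* is a list of rationals $\theta=(\theta_1,\dots,\theta_h)$ with $1\ge\theta_1\ge\dots\ge\theta_h>0$ and $\mu:=\frac1m\sum_j\theta_j\le1$. A pattern has profile $\theta$ if exactly $h$ nodes are sick and they lose $\theta_1t,\dots,\theta_ht$ packets, in any order. The profile is

- *balanced* if $\theta_1\le\mu$;
- *interior* if $\theta_1>\mu$, $h\ge m$ and $\theta_1<1$;
- *boundary* if $\theta_1>\mu$, and either $h<m$ or $\theta_1=1$.

**Definition 2.** Let $t_\theta(k)$ be the least $t$ for which all $\theta_jt$ are integers and some linear $(k+m,k)$-MDS code, over some finite field, attains the capacity for every pattern with profile $\theta$.

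## III. Lower Bounds on the Number of Packets

The bounds in this section hold over every finite field. By Lemma 2, it suffices to treat codes with optimal repair.

### A. Invariant Subspaces

Put $V=\mathbb F^t$. The following normal form extends the reduction of [9].

**Lemma 3.** *We can identify $\mathcal V$ with $V^m$ and change the basis at each node $i\le k-1$ so that*
$$\pi_i(v_1,\dots,v_m)=\sum_{p=1}^mA_{i,p}v_p,$$
*with all $A_{i,p}$ invertible, and so that the following holds. For each optimally repaired pattern in which nodes $k,\dots,n$ are light, the space $W$ of Lemma 1 is $S^m$, where $S\subset V$ has dimension $\lambda$. For $i\le k-1$,*
$$A_{i,p}S=S\ \text{ if $i$ is light},\qquad \dim\sum_pA_{i,p}S=e_i\ \text{ if $i$ is heavy}.$$

*Proof.* Use the components at nodes $k+1,\dots,n$ as coordinates $v_1,\dots,v_m$. The MDS property makes each $A_{i,p}$ with $i\le k$ invertible. Change coordinates so that $A_{k,p}=I$ for all $p$. Then change the basis at each node $i<k$ so that $A_{i,1}=I$.

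Let $W_p$ be the projection of $W$ on the coordinate $v_p$. We have $\dim W=m\lambda$ and $\dim W_p\le\lambda$. Hence $W=\bigoplus_pW_p$, and each $W_p$ has dimension $\lambda$. The space $\pi_kW=\sum_pW_p$ has dimension at most $\lambda$, so all $W_p$ equal one space $S$.

Now $\pi_iW=\sum_pA_{i,p}S$ contains $S$. For light $i$, (2) forces it to equal $S$. For heavy $i$, its dimension is at most $e_i$ by (2), and at least $e_i$ because it projects onto the lost positions. ∎

Fix a profile and put $K=\lfloor(k-1)/h\rfloor$. Choose disjoint $h$-sets $B_1,\dots,B_K\subset[k-1]$, and a pattern of this profile on each. Lemma 3 gives spaces $S_1,\dots,S_K$ of dimension $\mu t$ with
$$A_{i,p}S_j=S_j\quad\text{for all } i\in B_l,\ l\ne j.\tag{4}$$

### B. Boundary Profiles

The next lemma measures the spaces of maps used in [3] along a chain of subspaces.

**Lemma 4.** *Let $S_1,\dots,S_K$ be $s$-dimensional subspaces of a $t$-dimensional space $V$. Let $\mathcal I_l$ be the space of endomorphisms that map each of $S_1,\dots,S_l$ into itself. Put $f_l(U)=\dim\{\phi|_U:\phi\in\mathcal I_l\}$. Suppose that, for some $\beta>1$,*
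$$f_{l-1}(U)\ge\beta f_l(U)\quad\text{for all $l$ and all subspaces }U\subset S_l.$$
*Then $t^2\ge\beta^{Ks/t}$.*

*Proof.* Start with the chain $F_0=V$ and $F_a=0$ for $a\ge1$. At step $l$, write $S=S_l$, $f=f_{l-1}$ and $f'=f_l$. Keep $F_0$, and replace each $F_a$ with $a\ge1$ by
$$F_a'=F_a+(F_{a-1}\cap S).$$
The chain remains decreasing. The dimension of $F_a$ grows by $\dim(F_{a-1}\cap S)-\dim(F_a\cap S)$, and these increments sum to $s$.

We use two inequalities. First, $f'$ is submodular, because $f'(U)$ is the codimension in $\mathcal I_l$ of the maps that vanish on $U$. Hence
$$f'(F_a')\le f'(F_a)+f'(F_{a-1}\cap S)-f'(F_a\cap S).\tag{5}$$
Second, the kernel of restriction from $U$ to $U\cap S$ is no larger for $\mathcal I_l$ than for $\mathcal I_{l-1}$. Thus $f(U)-f(U\cap S)\ge f'(U)-f'(U\cap S)$, and the hypothesis gives
$$f(U)\ge f'(U)+(\beta-1)f'(U\cap S).\tag{6}$$

Put $c_0=1$ and $c_a=(\beta-1)\beta^{a-1}$ for $a\ge1$. Then $c_1=(\beta-1)c_0$, and $c_{a+1}-c_a=(\beta-1)c_a$ for $a\ge1$. By (5) and (6),
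$$\sum_{a\ge0}c_af'(F'_a)\le\sum_{a\ge0}c_a\big[f'(F_a)+(\beta-1)f'(F_a\cap S)\big]\le\sum_{a\ge0}c_af(F_a).$$
This weighted sum starts at $t^2$ and never increases.

After $K$ steps we have $\sum_{a\ge1}\dim F_a=Ks$. Hence $F_b\ne0$ for $b=\lceil Ks/t\rceil$. The identity lies in $\mathcal I_K$, so the final sum is at least $c_0+\dots+c_b=\beta^b$. ∎

**Theorem 2.** *Let $\theta$ be a boundary profile and $K=\lfloor(k-1)/h\rfloor$. Then*
$$t_\theta(k)\ge\Big(\frac mh\Big)^{\mu K/2}\ \text{ if }h<m,\qquad t_\theta(k)\ge\Big(\frac m{m-1}\Big)^{(1-\mu)K/2}\ \text{ if }\theta_1=1.$$
*In both cases $t_\theta(k)=2^{\Omega(k)}$.*

*Proof.* Suppose that $h<m$. By Lemma 1, the map $(\pi_i)_{i\in B_l}$ is injective on $S_l^m$. By (4), $A_{i,p}\in\mathcal I_{l-1}$ for $i\in B_l$. For $U\subset S_l$, the map
$$(\phi_p)_{p\le m}\mapsto\Big(\sum_pA_{i,p}\phi_p\Big)_{i\in B_l}$$
therefore embeds $(\mathcal I_l|_U)^m$ in $(\mathcal I_{l-1}|_U)^h$. Apply Lemma 4 with $\beta=m/h$ and $s=\mu t$.

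Now suppose that $\theta_1=1$, so that $\mu<1$. Define $\mathcal I_l$ and $f_l$ from the annihilators $S_l^\perp\subset V^*$. Let $i\in B_l$ be a node that loses everything. Then $\sum_pA_{i,p}S_l=V$, and $A_{i,p}^{\mathsf T}\in\mathcal I_{l-1}$ by (4).

For $U\subset S_l^\perp$, consider the map
$$\mathcal I_{l-1}|_U\to\big(\mathcal I_{l-1}|_U\,/\,\mathcal I_l|_U\big)^m,\qquad\phi\mapsto(A_{i,p}^{\mathsf T}\phi)_p.$$
If $\phi$ is in its kernel, then $A_{i,p}^{\mathsf T}\phi(U)\subset S_l^\perp$ for every $p$. So $\phi(U)$ annihilates $\sum_pA_{i,p}S_l=V$, and $\phi=0$. Thus $f_{l-1}(U)\le m\big(f_{l-1}(U)-f_l(U)\big)$. Apply Lemma 4 with $\beta=m/(m-1)$ and $s=(1-\mu)t$. ∎

### C. Interior Profiles

Part (b) below adapts the partition argument of [10] so that it tolerates small rank defects.

**Theorem 3.** *(a) Every unbalanced profile satisfies $t_\theta(k)\ge\sqrt{\lfloor(k-1)/h\rfloor}$.*

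*(b) For an integer $b\ge1$, put $\zeta=1/(2m^b)$. The interior profile $\theta=\big(1-\zeta,\frac{\zeta}{m-1},\dots,\frac{\zeta}{m-1}\big)$ with $h=m$ satisfies*
$$t_\theta(k)\ge m^{-b}\lfloor(k-1)/b\rfloor^{b/2}.$$

*Proof.* (a) A heavy node $i\in B_l$ has a matrix $A_{i,p}$ that does not preserve $S_l$. By (4), this matrix preserves every other $S_j$. The $K$ matrices obtained in this way are linearly independent, so $K\le t^2$.

(b) For each $l\le k-1$, take a pattern whose only heavy node is $l$. Lemma 3 gives a space $S_l$ of dimension $t/m$ that is preserved by $A_{j,p}^{\pm1}$ for all $j\ne l$. Define
$$R_l=(A_{l,1}\ \cdots\ A_{l,m}):V^m\to V,\qquad C_l=(A_{l,p}^{-1})_p:V\to V^m.$$
On $S_l^m$, the map $R_l$ has rank $(1-\zeta)t$. Its kernel and cokernel there both have dimension $\zeta t$. The map $V\to(V/S_l)^m$ induced by $C_l$ has kernel $\bigcap_pA_{l,p}S_l$. This space embeds in the kernel of $R_l$ on $S_l^m$, so its dimension is at most $\zeta t$.

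Let $P$ be an $N\times N$ block matrix with blocks in $\operatorname{End}V$. Form $\Psi_l(P)$ by replacing each block $X$ with the $m\times m$ block matrix $C_lXR_l$. Form $\operatorname{cor}_l(P)$ by replacing each block with the induced map $S_l\to V/S_l$. Sylvester's rank inequality gives
$$\operatorname{rank}\operatorname{cor}_l\Psi_l(P)\ge\operatorname{rank}P-2N\zeta t.\tag{7}$$

Choose disjoint sets $J_1,\dots,J_b\subset[k-1]$ of size $\lfloor(k-1)/b\rfloor$. For $0\le a\le b$, consider the matrices $\Psi_{l_a}\cdots\Psi_{l_1}(I)$ with $l_j\in J_j$. We claim that every nontrivial linear combination of them has rank at least $t-2\zeta t\sum_{j<a}m^j$.

This is clear for $a=0$. For $a\ge1$, write the combination as $\sum_{l\in J_a}\Psi_l(P_l)$, and choose $l$ for which $P_l$ is a nontrivial combination. All blocks of the other summands preserve $S_l$, so $\operatorname{cor}_l$ annihilates those summands. The claim follows from (7) with $N=m^{a-1}$ and induction.

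For $a=b$ the rank bound is positive, so the matrices are linearly independent. Hence $\lfloor(k-1)/b\rfloor^b\le(m^bt)^2$. ∎

## IV. Secure Caching Codes for Unequal Losses

### A. Codes from Directed Graphs

A *system* consists of directed graphs $G_1,\dots,G_n$ on a common vertex set $\Omega$, each with a loop at every vertex. Write $G_i(S)$ for the set of heads of edges of $G_i$ with tail in $S$. A set is *closed* if $G_i(S)=S$ for all $i$.

**Definition 3.** A system *supports* losses $(e_1,\dots,e_n)$ with integer $\lambda$ if there are a set $S$ and nonnegative weights on the edges with tail in $S$ such that:

1. $|S|=\lambda$, and $|G_i(S)|=\max(\lambda,e_i)$ for all $i$;
2. the total weight in $G_i$ is $e_i$, and each vertex receives weight at most $1$ in $G_i$;
3. each $x\in S$ sends total weight $m$, summed over all graphs.

**Lemma 5.** *Given a system on $t$ vertices and a field satisfying (3), there is a linear $(n,k)$-MDS code with $t$ packets per node that optimally repairs every pattern whose losses are supported.*

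*Proof.* Let $A_{i,p}$ have an independent indeterminate in position $(y,x)$ for each edge $x\to y$ of $G_i$, and zeros elsewhere. Let $T_i$ be a $t\times t$ matrix of further indeterminates. Define the dual code by
$$\pi_i(v_1,\dots,v_m)=T_i\sum_pA_{i,p}v_p .$$

The MDS property requires a nonzero determinant for each set of nodes $i_1,\dots,i_m$. This determinant is a nonzero polynomial. Indeed, the loops allow the specialization in which $T_i=I$, $A_{i_p,p}=I$, and all other blocks vanish.

For a supported pattern, take $W=(\mathbb F^S)^m$. Condition 1 gives (2). By Lemma 1, it remains to make the $E\times E$ map from $W$ to the lost positions nonsingular.

The weights form a flow of value $E$ in the network
$$\text{source}\to i\to(i,y)\to x\to\text{sink}.$$
The capacities are $e_i$, $1$, $\infty$ and $m$, respectively, and the middle arc is present when $x\in S$ and $x\to y$ is an edge of $G_i$. By integrality of maximum flows, the weights can be taken in $\{0,1\}$.

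Label the $m$ chosen edges leaving each $x\in S$ by $p=1,\dots,m$. Set the corresponding entries of $A_{i,p}$ to $1$, and all others to $0$. Let $T_i$ be a permutation that carries the $e_i$ chosen heads in $G_i$ to the lost positions of node $i$. The map becomes a permutation matrix, so its determinant is also a nonzero polynomial.

There are at most $2^{nt+1}$ determinants, each of degree at most $2mt$. By (3), they are simultaneously nonzero at some point. ∎

Balanced losses with integer $\lambda$ are supported by any closed set of size $\lambda$: put weight $e_i/\lambda$ on each of its loops in $G_i$.

For unbalanced losses, number the nodes so that $e_1\ge e_2\ge\cdots$. Let nodes $1,\dots,g$ be the heavy ones, and define
$$\kappa=\frac1\lambda\sum_{i\le g}(e_i-\lambda),\qquad\alpha=\frac1\lambda\sum_{i\ge m}e_i .$$
Note that $\kappa>0$ and $g+\kappa\le m$. The next lemma shows that the light sick nodes can absorb irregularities of size $\alpha$.

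**Lemma 6.** *Let $S$ satisfy condition 1 of Definition 3. Suppose that for each heavy $i$, each $y\in G_i(S)\setminus S$ distributes weight $1$ among its incoming $G_i$-edges from $S$. If the resulting total load $\ell(x)$ is at most $\kappa+\alpha$ at every $x\in S$, then the losses are supported.*

*Proof.* Put weight $1$ on the loops at $S$ in the heavy graphs. This gives condition 2 for those graphs. The average of $\ell$ over $S$ is $\kappa$.

For light $i$, put $\rho_i=e_i/\lambda\in[0,1]$. These numbers sum to $m-g-\kappa$. If $\alpha=0$, then $\ell\equiv\kappa$, and loop weights $\rho_i$ finish the proof.

Suppose that $\alpha>0$. We claim that
$$\sum_{i\text{ light}}\min\Big\{\frac{1-\rho_i}\kappa,\frac{\rho_i}\alpha\Big\}\ge1 .$$
Let $D$ be the set of light nodes at which the first term is the minimum. If $|D|\ge m-g$, then
$$\sum_{i\in D}(1-\rho_i)\ge(m-g)-(m-g-\kappa)=\kappa.$$
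Otherwise, $D$ and the heavy nodes together contain at most $m-1$ nodes, so the remaining $\rho_i$ sum to at least $\alpha$. This proves the claim.

Choose numbers $w_i\ge0$ that sum to $1$ and do not exceed these minima. In each light graph $G_i$, give the loop at $x\in S$ the weight
$$\rho_i+w_i\big(\kappa-\ell(x)\big).$$
This weight lies in $[0,1]$, because $-\alpha\le\kappa-\ell(x)\le\kappa$. Its sum over $S$ is $e_i$. Finally, $x$ sends total weight
$$g+\ell(x)+(m-g-\kappa)+(\kappa-\ell(x))=m.\qquad∎$$

### B. Caching System Construction

Fix an integer $Q\ge2$. Let $H\subset[n]$ be nonempty and let $1\le\sigma<Q$. An *$(H,\sigma)$-pair* in a system is a pair of disjoint vertex sets $(S,N)$ such that:

- $G_i(S)=S$ for $i\notin H$, and $G_i(S)=S\cup N$ for $i\in H$;
- in each $G_i$ with $i\in H$, every $y\in N$ has exactly $\sigma$ in-neighbours in $S$, and every $x\in S$ has at most $Q-\sigma$ out-neighbours in $N$.

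Our systems are disjoint unions of copies of one small system, together with isolated vertices. Given unbalanced losses, put
$$D_c=e_c-\max(e_{c+1},\lambda),\qquad 1\le c\le g.$$
Then
$$\sum_{c\ge j}D_c=e_j-\lambda\quad(j\le g),\qquad\sum_ccD_c=\kappa\lambda.\tag{8}$$

We assign some copies to each *level* $c$. In each of them we choose an $(\{1,\dots,c\},\sigma_c)$-pair, so that the sets $N$ of level $c$ have total size $D_c$. We let $S$ be the union of the first members of these pairs and a closed set in the unused part of the system.

If $|S|=\lambda$, then (8) gives condition 1 of Definition 3. When the weights are spread equally, a vertex of level $c$ has load at most
$$\Lambda_c=c\,(Q-\sigma_c)/\sigma_c.$$
By Lemma 6, it therefore suffices to arrange
$$|S|=\lambda\quad\text{and}\quad\Lambda_c\le\kappa+\alpha\ \text{ for all }c.\tag{9}$$

The system is fixed in advance. Only the levels and the pairs depend on the pattern.

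We first use the standard product structure of exponential-size MSR codes, as in [6].

**Proposition 1.** *Balanced profiles satisfy $t_\theta(k)=O(1)$. All profiles satisfy $t_\theta(k)=2^{O(k)}$.*

*Proof.* For a balanced profile, use $t$ isolated vertices, where $t$ is a common denominator of $\mu$ and the $\theta_j$.

For an unbalanced profile, $\kappa$ is a fixed rational. Choose $Q$ so that each $\sigma_c=Qc/(c+\kappa)$ is an integer. Then $\Lambda_c=\kappa$.

On $\mathbb Z_Q^n$, let $G_i$ join any two vertices that agree outside coordinate $i$. The set
$$S=\Big\{x:\sum_{j\in H}x_j\in\{0,\dots,\sigma-1\}\Big\}$$
and its complement form an $(H,\sigma)$-pair. Their sizes are $\sigma Q^{n-1}$ and $(Q-\sigma)Q^{n-1}$.

Take $t$ to be a constant multiple of $Q^{n-1}$, chosen so that $\lambda$, all $e_i$ and all $D_c/((Q-\sigma_c)Q^{n-1})$ are integers. Use the last number of copies at level $c$. By (8),
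$$|S|=\sum_c cD_c/\kappa=\lambda.$$
The copies occupy $\lambda+\sum_cD_c=e_1\le t$ vertices, and we add isolated vertices to reach $t$. Thus (9) holds. In both cases, Lemmas 5 and 2 finish the proof. ∎

### C. Secure Partial Repair with Few Packets

We now replace the $n$ coordinate directions by nearly orthogonal directions in dimension $O(\log n)$, following the idea of [11]. We arrange the vertices in layers, so that the irregular vertices form a closed set. This keeps the invariance of $S$ exact.

**Lemma 7.** *Fix $m$, $Q$ and $0<\gamma<1$. There are a system on a set $\Omega_0$ of size $n^{O(\log\log n)}$ and an integer $u$ with $(1-\gamma)|\Omega_0|\le Qu\le|\Omega_0|$ such that:*

*(a) there are closed sets of every size from $0$ to $|\Omega_0|$;*

*(b) whenever $1\le|H|\le m$, $1\le\sigma<Q$ and $\nu$ is an integer with $0\le\nu\le(Q-\sigma)u$, there is an $(H,\sigma)$-pair with $|S|\ge\sigma u$ and $|N|=\nu$.*

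*Proof.* Put
$$L=\lceil2/\gamma\rceil,\quad\eta=\frac{\gamma}{4LQm},\quad d=\lceil4\eta^{-2}\ln n\rceil,\quad\Delta=\lfloor Qm\eta d\rfloor.$$
By Hoeffding's inequality, two random vectors in $\{\pm1\}^d$ have inner product larger than $\eta d$ in absolute value with probability at most $2/n^2$. So there are $v_1,\dots,v_n\in\{\pm1\}^d$ with $|\langle v_i,v_j\rangle|\le\eta d$ for $i\ne j$.

Let
$$\Omega_0=\{0,\dots,L\}\times\mathbb Z_{Qd}^{\,d}\times\mathbb Z_{Qd}.$$
Its size is $(L+1)(Qd)^{d+1}=n^{O(\log\log n)}$. Call the first coordinate the *layer*. Besides the loops, $G_i$ has the edges
$$(a,x,w)\to(a+1,\ x+bv_i,\ w),\qquad0\le a<L,\quad0\le b<Q.$$
Taking vertices from the highest layers first proves (a).

For (b), fix $H$ and write
$$w+\sum_{j\in H}\langle v_j,x\rangle\equiv\chi d+\rho\pmod{Qd},\qquad0\le\chi<Q,\quad0\le\rho<d.$$
Call $\chi$ the *class* of the vertex. Call a vertex in layer $a$ *good* if $a\Delta\le\rho<d-a\Delta$, and *bad* otherwise.

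Along an edge of $G_i$ with parameter $b$, the left side changes by $bd\,\mathbf 1_{i\in H}$ plus an integer of absolute value at most $\Delta$. Consequently:

$(\ast)$ *If a non-loop edge of $G_i$ has a good head, then its tail is good, and the class increases along the edge by $b\,\mathbf 1_{i\in H}$ modulo $Q$.*

The coordinate $w$ makes $(\chi,\rho)$ uniform in each layer. Hence each class has the same number of good vertices outside layer $0$, namely
$$u=(Qd)^d\sum_{a=1}^L(d-2a\Delta).$$
This number does not depend on $H$. Since $2L\Delta\le\gamma d/2$,
$$1\ge\frac{Qu}{|\Omega_0|}\ge\frac L{L+1}\Big(1-\frac\gamma2\Big)\ge1-\gamma.$$

Let $S$ consist of all bad vertices and all good vertices of class less than $\sigma$. Let $N$ consist of the good vertices of class at least $\sigma$ outside layer $0$. Then $|S|\ge\sigma u$ and $|N|=(Q-\sigma)u$.

For $i\notin H$, property $(\ast)$ shows that no edge of $G_i$ leaves $S$. For $i\in H$, every edge that leaves $S$ ends in $N$. By $(\ast)$, a vertex of $N$ has exactly one in-neighbour of each class in the preceding layer, and all of them are good. Exactly $\sigma$ of them lie in $S$. A vertex of $S$ has at most one out-neighbour in each class of $N$. So $(S,N)$ is an $(H,\sigma)$-pair.

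To obtain a smaller $\nu$, declare good vertices bad one at a time. Always choose a vertex in the highest layer that still contains a good one. This preserves $(\ast)$, and hence the pair property. The set $S$ only grows, while $|N|$ falls to zero in steps of at most one. ∎

**Theorem 4.** *Fix $m\ge2$ and $0<\varepsilon<1$. There is $t_0=n^{O(\log\log n)}$ with the following property. For every $t\ge t_0$ and every field satisfying (3), one linear $(n,k)$-MDS code with one precoder attains the capacity, by exact repair, for every pattern with $E\le mt$ and $m\mid E$ that is balanced or satisfies*
$$e_1\le(1-\varepsilon)t,\qquad\sum_{i\ge m}e_i\ge\varepsilon t.\tag{10}$$
*Here the losses are listed in decreasing order. The number of sick nodes is unrestricted.*

*Proof.* Apply Lemma 7 with
$$Q=\lceil2(m+1)^2/\varepsilon\rceil,\qquad\gamma=\varepsilon^2/(4m^2),$$
and put $t_0=m|\Omega_0|/\gamma$. Form a system on $t$ vertices from $\lfloor t/|\Omega_0|\rfloor$ copies of $\Omega_0$ and isolated vertices. It has closed sets of every size, so it supports all the balanced patterns in the statement.

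Consider an unbalanced pattern satisfying (10). Then $\varepsilon t/m\le\lambda<t$, and so $\alpha\ge\varepsilon$. We verify (9).

*The loads.* For $c\le g$, put $\xi_c=c+\kappa+\varepsilon\le m+1$ and $\sigma_c=\lceil Qc/\xi_c\rceil$. Then
$$\xi_c\ge\frac{cQ}{\sigma_c}\ge\frac{\xi_c}{1+\xi_c/(Qc)}\ge \xi_c-\frac{\xi_c^2}{Qc}\ge \xi_c-\frac\varepsilon2 .$$
Subtracting $c$ gives
$$\kappa+\varepsilon/2\le\Lambda_c\le\kappa+\varepsilon\le\kappa+\alpha.\tag{11}$$
In particular $\Lambda_c>0$, so $\sigma_c<Q$.

*The copies.* At level $c$, use $\lfloor D_c/((Q-\sigma_c)u)\rfloor$ *full* copies, each with $|N|=(Q-\sigma_c)u$. Use one *partial* copy for the remainder of $D_c$. Let $X$ and $Y$ be the sums of $\sigma_cu$ and $(Q-\sigma_c)u$, respectively, over all full copies.

By (8), (11) and $\kappa+\varepsilon/2\le m$,
$$X\le\sum_c\frac{cD_c}{\Lambda_c}\le\frac{\kappa\lambda}{\kappa+\varepsilon/2}\le\lambda-\frac{\varepsilon\lambda}{2m}\le\lambda-2\gamma t.$$
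By (8) and (10),
$$Y\le e_1-\lambda\le t-\lambda-2\gamma t.$$
The full copies occupy at most $(X+Y)/(1-\gamma)\le(1-3\gamma)t$ vertices. The partial copies occupy at most $m|\Omega_0|\le\gamma t$ vertices. So the system contains enough copies.

*The size of $S$.* By Lemma 7, a full copy has at most $\sigma_cu+\gamma|\Omega_0|$ vertices in $S$. It has at most $(Q-\sigma_c)u+\gamma|\Omega_0|$ vertices outside $S$. The used copies, including the partial ones, therefore contain

- at most $X+2\gamma t\le\lambda$ vertices of $S$;
- at most $Y+2\gamma t\le t-\lambda$ other vertices.

The unused part thus has enough vertices to bring $|S|$ to exactly $\lambda$. By Lemma 7(a), they can be chosen to form a closed set.

Hence (9) holds and the losses are supported. Lemmas 5 and 2 give the code and the precoder. ∎

The saving is not hidden in the field size. Condition (3) allows $\log q=O(nt)$. A node then stores $O(nt^2)$ bits, which is still quasi-polynomial in $n$ for $t=O(t_0)$.

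Combining the bounds gives the classification.

**Theorem 5.** *Fix $m\ge2$ and a profile $\theta$. For linear codes with exact linear repair, as $k\to\infty$:*

| *Profile* | *Condition* | *Least number of packets* |
|---|---|---|
| balanced | $\theta_1\le\mu$ | $t_\theta(k)=O(1)$ |
| interior | $\mu<\theta_1<1$ and $h\ge m$ | $\Omega(\sqrt k)\le t_\theta(k)\le k^{O(\log\log k)}$ |
| boundary | $\theta_1>\mu$, and $h<m$ or $\theta_1=1$ | $t_\theta(k)=2^{\Theta(k)}$ |

*The implied constants depend on $m$ and $\theta$.*

*Proof.* The balanced case is Proposition 1. The boundary case follows from Proposition 1 and Theorem 2.

For an interior profile, the lower bound is Theorem 3(a). For the upper bound, apply Theorem 4 with $\varepsilon=\min(1-\theta_1,\theta_m)$. Take the least $t\ge t_0$ for which $\mu t$ and all $\theta_jt$ are integers. ∎

## V. Conclusion

We studied how finely a cache must be divided for linear exact partial repair to attain the secrecy caching capacity. With a fixed number of parities, balanced losses need only a bounded number of packets. Unbalanced losses need exponentially many precisely when fewer nodes are sick than there are parities, or when some node loses everything. For every other fixed profile, quasi-polynomially many suffice over a large field.

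The interior regime is not determined exactly. We have not shown whether each fixed interior profile admits a polynomial $t$, although Theorem 3(b) rules out a common exponent. Nonlinear schemes and explicit codes over small fields also remain open.
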